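# Bootstrap Window Selection beyond Regular Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive window selection discards a long look-back window when its forecast has too large an excess loss on recent data. Li, Lyu and Wang (2026) calibrate this comparison by the bootstrap and justify the threshold in regular models of fixed dimension. We show that their threshold can otherwise reject a correct window with probability close to one, and we correct it using the out-of-bag observations. In regular models, the corrected bootstrap excess loss has the same limit as theirs, under fewer assumptions, and gives the same local power. Our main theorem shows that regular models are least favorable. For any loss function and parameter space, the bootstrap p-value asymptotically dominates a uniform variable in the second-order sense, provided that one scalar sum satisfies a Lindeberg condition. In particular, the largest of $B$ bootstrap losses is a threshold of asymptotic level at most $1/(B+1)$, and this bound is attained. The guarantee extends to any number of windows without a Bonferroni correction. For the Value-at-Risk, it holds uniformly over all loss distributions.

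## 1 Introduction

A forecast of Value-at-Risk (VaR) or Expected Shortfall (ES) depends on how much history is used to compute it. Old observations reduce the estimation error, but they mislead once market conditions have changed. Adaptive methods therefore keep a long window until recent data give evidence against it; see Spokoiny (2009) and Huang and Wang (2025). The main difficulty is to decide how much evidence is enough.

The bootstrap-based adaptive window selection (BAWS) of Li, Lyu and Wang (2026) learns this threshold from the data. Their Theorem 1 states that the bootstrap excess loss and the population excess loss share a limit law, which gives each pairwise comparison a known level. The theorem assumes identically distributed data, a fixed dimension, a unique interior minimizer and a positive definite Hessian. It also assumes root-$n$ rates and quadratic expansions for both the sample and the resample. These conditions fail for a VaR at an atom or a gap of the distribution, under binding constraints, and when several forecasts are equally good. For the full procedure, only a Bonferroni bound on the type-I error is given.

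Several lines of work bear on these restrictions. Spokoiny and Zhilova (2015) allow the dimension to grow, but retain a locally quadratic model. Without such structure the bootstrap may be inconsistent (Andrews, 2000). Sample splitting avoids regularity conditions (Wasserman et al., 2020; Kim and Ramdas, 2024), and the closest result to ours is due to Takatsu and Kuchibhotla (2025, Theorem 3). Under a Lindeberg condition, they show that an estimator fitted on one half of the data beats the true minimizer on the other half with probability at most $1/2+o(1)$. They reach smaller levels by studentizing a single split, at a cost in efficiency. Repeated splits can recover power, but their dependence must then be handled. Guo and Shah (2025) assume that the aggregated statistic has a limit law, and Fava (2026) obtains a normal limit under a locality condition.

We show that no assumption on this dependence is needed. The probability that the estimator wins on each of $B$ random half-splits is at most $1/(B+1)+o(1)$, whatever the estimator is. The bound $1/2$ above is the case $B=1$. This leads to a corrected BAWS threshold that improves on Theorem 1 of Li, Lyu and Wang (2026) in three ways.

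1. Its level is controlled without conditions on identification, smoothness, convergence rates, dimension or stability. Independent observations need only share a target.
2. In regular models it retains their limit law and local power, with no assumption on the resample.
3. It gives a guarantee for the full selection procedure whose error probability does not depend on the number of windows.

Half-sampling under symmetry goes back to Hartigan (1969). Our proof uses the tournament count of Landau (1953), familiar from the jackknife+ (Barber et al., 2021). The main step is to remove the symmetry that this count requires, for which we adapt the smoothing and invariance technique of Mossel et al. (2010). The passage from second-order dominance to tests follows Meng (1994) and Wang (2024).

Section 2 defines the threshold. Section 3 states the guarantees and shows that a correction is necessary. Section 4 treats VaR and ES, and Section 5 concludes. Longer proofs are in the Supplementary Material.

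## 2 Methodology

### 2.1 Problem setup

Fix the forecasting time and number the observations backwards, so that window $n$ consists of $X_1,\dots,X_n$, with $X_l\sim\mathbb P_l$. Write $[n]=\{1,\dots,n\}$. The sample space and the parameter space $\Theta$ are arbitrary measurable spaces. For a measurable loss $\ell$, put
$$F_l(\theta)=\mathbb E[\ell(X_l,\theta)],\qquad f_n(\theta)=\frac1n\sum_{l=1}^n\ell(X_l,\theta).$$
Only differences of losses matter, so only these need to be integrable. We assume that empirical minimizers exist and are chosen by a fixed measurable rule that ignores the order of the observations. The minimizer of $f_n$ is $\hat\theta_n$.

We call the forecast $\theta_0$ under examination the *incumbent*. Its excess loss on the reference window $n$ is
$$\Delta_n=f_n(\theta_0)-f_n(\hat\theta_n).$$
BAWS takes $\theta_0=\hat\theta_k$ for a longer window $k$ and rejects it if $\Delta_n>\tau_n$. Here $\tau_n$ is the $\lceil\beta B\rceil$-th smallest of the values $f_n(\tilde\theta_n^{(b)})-f_n(\hat\theta_n)$, $b\in[B]$, where $\beta\in(0,1)$ and $\tilde\theta^{(b)}_n$ is computed from a resample drawn with replacement. Throughout,
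$$r=B-\lceil\beta B\rceil .$$

### 2.2 Out-of-bag threshold specification

Choose $\lambda\in(0,1]$, and carry out Steps 1–3 independently for each $b\in[B]$.

- *Step 1.* Include each index of $[n]$ in a set $S_b$ by a fair coin toss. Form the in-bag and out-of-bag losses
$$f_n^{(b)}(\theta)=\frac2n\sum_{l\in S_b}\ell(X_l,\theta),\qquad g_n^{(b)}(\theta)=\frac2n\sum_{l\in[n]\setminus S_b}\ell(X_l,\theta),$$
and let $\hat\theta_n^{(b)}$ minimize $f_n^{(b)}$.

- *Step 2.* Let $\theta_\lambda=\theta_0+\lambda(\hat\theta_n^{(b)}-\theta_0)$. If this point is defined, belongs to $\Theta$ and satisfies
$$f_n^{(b)}(\theta_\lambda)\le f_n^{(b)}(\theta_0)\le f_n^{(b)}(\hat\theta_n^{(b)})+\frac1{\lambda n},\tag{1}$$
set $(c_b,\lambda_b)=(\theta_\lambda,\lambda)$. Otherwise set $(c_b,\lambda_b)=(\hat\theta_n^{(b)},1)$. We call $c_b$ the *challenger*.

- *Step 3.* Compute
$$V_n^{(b)}=g_n^{(b)}(c_b)-g_n^{(b)}(\theta_0),\qquad D_n^{(b)}=\Delta_n+\frac{V_n^{(b)}}{2\lambda_b}.$$

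- *Step 4.* Let $\tau_n^+$ be the $\lceil\beta B\rceil$-th smallest of $D_n^{(1)},\dots,D_n^{(B)}$, and reject $\theta_0$ if $\Delta_n>\tau_n^+$.

Contraction of an initial estimator is also considered by Takatsu and Kuchibhotla (2025, Section 6.1). Here it makes $D_n^{(b)}$ agree to first order with the usual bootstrap excess loss in regular models.

Let $\mathbb P^*$ and $\mathcal L^*$ denote probability and law given the data. The bootstrap p-value is
$$p_n=\mathbb P^*(D_n^{(1)}\ge\Delta_n)=\mathbb P^*(V_n^{(1)}\ge0).$$
The count $N=\#\{b:V_n^{(b)}\ge0\}$ is conditionally $\mathrm{Bin}(B,p_n)$, and
$$\{\Delta_n>\tau_n^+\}=\{N\le r\}.\tag{2}$$

## 3 Theoretical guarantee for the out-of-bag threshold

### 3.1 A justification for general losses

Fix $u\in(0,1)$. We consider two null hypotheses.

- *(H1) Constant target.* The observations $X_1,\dots,X_n$ are independent, and $\theta_0$ is a nonrandom minimizer of each of $F_1,\dots,F_n$.
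- *(H2) Long-window incumbent.* The observations $X_1,\dots,X_k$ are i.i.d., $\theta_0=\hat\theta_k$, and $n\le uk$.

With $u\to0$, (H2) is the regime in which Li, Lyu and Wang (2026) obtain their pairwise level. Under (H2) one could also permute the whole long window, but that option is not available under (H1).

For a single split, drop the index $b$, and put $O=[n]\setminus S$ and $\ell_c(x)=\ell(x,c)-\ell(x,\theta_0)$. Under (H1), let $\mathbb Q_l=\mathbb P_l$. Under (H2), let every $\mathbb Q_l$ be the empirical law of $\{X_j:j\in[k]\setminus S\}$. Write $\mathbb Q_l[\cdot]$ for integration in $x$, and set $\sigma^2=\sum_{l\in O}\mathbb Q_l[\ell_c^2]$. Our only further condition is the following.

- *(L) Lindeberg condition.* With probability at least $1-u$, we have $\sigma<\infty$ and
$$\sum_{l\in O}\mathbb Q_l\big[\ell_c^2\,\mathbf 1\{|\ell_c|>u\sigma\}\big]\le u\sigma^2 .$$

**Remark 1.** Hoeffding's inequality gives $\mathbb P(|O|<n/4)\le e^{-n/8}$. Hence (L) holds if $e^{-n/8}\le u/2$ and, with probability at least $1-u/2$, some $\varsigma\ge0$ satisfies
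$$\mathbb Q_l[\ell_c^2]\ge\varsigma^2,\qquad \mathbb Q_l\big[\ell_c^2\,\mathbf 1\{|\ell_c|>u\varsigma\sqrt n/2\}\big]\le u\varsigma^2\qquad(l\in O).\tag{3}$$
For example, take i.i.d. data under (H1) with $\mathbb E|\ell_c|^3\le\kappa(\mathbb E\ell_c^2)^{3/2}<\infty$ for each fixed $c$. Then $u=2\kappa^{1/2}n^{-1/4}$ works, however large $\Theta$ is.

Some condition of this kind is needed, as in Bahadur and Savage (1956). Let $\Theta=\{0,1\}$ and $\ell(x,\theta)=\theta x$, and let $X_l$ equal $n^2$ with probability $n^{-2}$ and $-1$ otherwise. Then $\theta_0=0$ is optimal, yet it is rejected with probability tending to one.

**Theorem 1.** *There is a universal constant $C$ such that the following holds with $\varepsilon(u)=C\{\log(1/u)\}^{-1/5}$. Assume (L) and either (H1) or (H2). Then, for every $\lambda\in(0,1]$,*
$$\mathbb E(x-p_n)_+\le\frac{x^2}2+\varepsilon(u),\qquad x\in[0,1].\tag{4}$$
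*Consequently,*
$$\mathbb P(\Delta_n>\tau_n^+)\le\frac{2r+1}{B+1}+\frac{\varepsilon(u)}{1-\beta}.\tag{5}$$
*If $2r<B$ and $r'$ is drawn independently and uniformly from $\{0,\dots,2r\}$, then*
$$\mathbb P(N\le r')\le\frac{r+1}{B+1}+\frac{\varepsilon(u)}{1-\beta}.\tag{6}$$
*Under (H1), the bounds on $p_n$ and $N$ remain true when $c\in\Theta$ and $O\subseteq[n]\setminus S$ are arbitrary measurable functions of $S$ and the in-bag data, and $V_n$ is replaced by $\sum_{l\in O}\ell_c(X_l)$.*

A uniform variable gives the value $x^2/2$ in (4), so $p_n$ is asymptotically a p\*-variable in the sense of Wang (2024). This does not follow from results on averages of p-values. The indicators $\mathbf 1\{V_n^{(b)}\ge0\}$ may vanish half of the time, and their marginal laws allow all of them to vanish together with probability $1/2$.

The nominal level of the test is $(r+1)/(B+1)$. If $\beta=B/(B+1)$, then $r=0$ and (5) gives exactly the nominal level $1-\beta$ as $u\to0$. For $r\ge1$, the bound exceeds the nominal level by a factor below two, and the randomized rule (6) removes that factor.

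The mechanism is easiest to see under symmetry, where there is no remainder.

**Proposition 1.** *Assume (H1). Suppose that each $\mathbb P_l$ is preserved by a measurable involution $\iota_l$ with $\ell_c(x)+\ell_c(\iota_lx)\ge0$ for all $x$ and $c$. Then (4)–(6) hold with $\varepsilon(u)$ replaced by $0$, and (L) is not needed.*

*Proof.* Obtain $X'$ from $X=(X_1,\dots,X_n)$ by applying $\iota_l$ to each $X_l$ with $l\notin S$. The map $(X,S)\mapsto(X',S)$ is a measure-preserving involution that leaves the challenger unchanged. The corresponding values $V,V'$ of $V_n$ satisfy $V+V'\ge0$. For every measurable $a$ with values in $[0,1]$, it follows that
$$2\,\mathbb E[a(X)p_n]=\mathbb E\big[a(X)\mathbf 1\{V\ge0\}+a(X')\mathbf 1\{V'\ge0\}\big]\ge\mathbb E[a(X)a(X')].$$
Now $\mathbb E^*a(X')=\bar a(X)$, where $\bar a$ is the average of $a$ over the group generated by the coordinate involutions. This averaging is an orthogonal projection, so the right-hand side equals $\mathbb E\bar a^2\ge(\mathbb Ea)^2$. Taking $a=\mathbf 1\{p_n<x\}$ gives
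$$\mathbb E(x-p_n)_+\le x\,\mathbb Ea-\tfrac12(\mathbb Ea)^2\le x^2/2.$$
Step 4 of Section A.2 deduces (5) and (6). ∎

Proposition 1 covers the squared loss for data symmetric about $\theta_0$, in any dimension and under any constraint on $\theta$.

**Remark 2.** For dependent data, use $M$ blocks separated by gaps of $j$ discarded observations, and treat each block as one observation with the summed loss. The joint law of the blocks is within total variation $(M-1)\beta_{\rm mix}(j)$ of the product of its marginals, where $\beta_{\rm mix}$ is the absolute regularity coefficient (Yu, 1994, Corollary 2.7). Under a constant target, (4)–(6) therefore hold with this additional term, when (L) is imposed on the independent blocks. Stationarity is not required.

### 3.2 The regular case

Let the data be i.i.d. from a fixed law with population loss $F$, and let $\Theta\subseteq\mathbb R^d$. We assume the following as $n\to\infty$.

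- *(R1) Curvature.* The loss $F$ has an interior minimizer $\theta^*$, near which it is twice continuously differentiable, and $\Sigma=\nabla^2F(\theta^*)$ is positive definite.
- *(R2) Rate.* $\sqrt n(\hat\theta_n-\theta^*)=O_p(1)$.
- *(R3) Expansion.* There is a centered score $\psi$ with finite covariance $\Omega\ne0$ such that, with $Z_n=n^{-1/2}\sum_{l\le n}\psi(X_l)$,
$$n\{f_n(\theta^*+h/\sqrt n)-f_n(\theta^*)\}=h^\top Z_n+\tfrac12h^\top\Sigma h+o_p(1)$$
uniformly over bounded sets of $h$.

Apart from the degenerate case $\Omega=0$, these are contained in Conditions (C1)–(C5) of Li, Lyu and Wang (2026). Their compactness and uniform consistency assumptions, and all their assumptions on the resample, are omitted. Put $R=\frac12Z^\top\Sigma Z$ with $Z\sim N(0,\Sigma^{-1}\Omega\Sigma^{-1})$.

**Theorem 2.** *Assume (R1)–(R3), fix $B$ and $\beta$, and let $\theta_0$ be a function of the data with $h_0=\sqrt n(\theta_0-\theta^*)=O_p(1)$. There is a sequence $\delta_n\to0$ such that the following hold whenever $\lambda=\lambda_n\to0$ and $\lambda_n\ge\delta_n$.*

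*(i) We have $D_n^{(b)}=f_n(\hat\theta_n^{(b)})-f_n(\hat\theta_n)+o_p(1/n)$. Moreover,*
$$n\{F(\hat\theta_n)-F(\theta^*)\}\xrightarrow{d}R\qquad\text{and}\qquad\mathcal L^*(nD_n^{(b)})\to\mathcal L(R)\ \text{ weakly in probability}.$$

*(ii) If $h_0\xrightarrow{p}0$, then $p_n$ is asymptotically uniform on $[0,1]$, and $\mathbb P(\Delta_n>\tau_n^+)\to(r+1)/(B+1)$.*

*(iii) If Conditions (C1)–(C5) of Li, Lyu and Wang (2026) also hold, then $\mathbb P^*(\Delta_n>\tau_n^+)-\mathbb P^*(\Delta_n>\tau_n)\xrightarrow{p}0$.*

*The restriction $\lambda_n\ge\delta_n$ is unnecessary if, for some integrable $M\ge0$, the functions $\theta\mapsto\ell(x,\theta)+M(x)\|\theta\|^2$ are convex on a fixed neighborhood of $\theta^*$.*

By (ii), the leading terms in (4) and (6) cannot be reduced, and neither can that in (5) when $r=0$. Part (iii) includes incumbents that miss the target by order $n^{-1/2}$, so the correction costs no local power relative to BAWS with the same $B$ and $\beta$.

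### 3.3 The full procedure

The last assertion of Theorem 1 lets the in-bag data choose the reference window. Let $\mathcal K$ be a finite set of windows with smallest element $n_0$, and fix weights $0<w_i\le i$. Draw the sets $S_b$ once for the longest window, and use $S_b\cap[i]$ for window $i$. For $k\in\mathcal K$ and an incumbent $\theta$, let $i_b$ be the smallest maximizer of
$$w_i\{f_i^{(b)}(\theta)-f_i^{(b)}(\hat\theta_i^{(b)})\}\qquad\text{over }i\in\mathcal K,\ i\le k.$$
Let $\mathcal C_k$ be the set of $\theta$ for which $V_{i_b}^{(b)}\ge0$ on more than $r$ splits. Select the largest $\hat k$ with $\mathcal C_{\hat k}\neq\varnothing$, and report any $\hat\theta\in\mathcal C_{\hat k}$. If all these sets are empty, use window $n_0$ and $\hat\theta_{n_0}$. Thus a window is kept when some forecast survives on it, in the spirit of Goldenshluger and Nemirovski (1997).

To measure accuracy, write $f^\circ=f-\inf f$ and $\bar F_i=i^{-1}\sum_{l\le i}F_l$. Following Huang and Wang (2025), up to notation, call $f$ and $g$ *$(K,\delta)$-close* if $f^\circ\le K(g^\circ+\delta)$ and $g^\circ\le K(f^\circ+\delta)$.

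**Theorem 3.** *Let $k^*\in\mathcal K$. Suppose that $X_1,\dots,X_{k^*}$ are independent with a common minimizer $\theta^*$. The older data may be arbitrary. Suppose that (L) holds with $O=[i_1]\setminus S_1$ when $k=k^*$ and $\theta=\theta^*$. Then, on an event of probability at least*
$$1-\frac{2r+1}{B+1}-\frac{\varepsilon(u)}{1-\beta},$$
*we have $\hat k\ge k^*$ and*
$$\bar F_{k^*}(\hat\theta)-\bar F_{k^*}(\theta^*)\le\frac{K(5K^4\Psi+1/\lambda)}{w_{k^*}}.\tag{7}$$
*Here $K\ge1$ and $\Psi\ge0$ are any numbers, possibly random, such that $f_i^{(b)}$ and $g_i^{(b)}$ are $(K,\Psi/w_i)$-close to $\bar F_i$ for all $i\in\mathcal K$ and $b\in[B]$.*

With $\beta=B/(B+1)$, the procedure retains the current regime with asymptotic probability at least $\beta$, however many windows are compared. Since $O\supseteq[n_0]\setminus S_1$, criterion (3) applies with $n_0$ in place of $n$. The weights $w_i=i$ and $w_i=\sqrt i$ correspond to the strongly convex and Lipschitz cases of Huang and Wang (2025). The procedure does not need to know $K$ or $\Psi$.

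### 3.4 An illustration: equally good forecasts

The uncorrected threshold has no guarantee like (5).

**Example 1.** Let $X_l\sim N(0,I_d)$ be i.i.d. losses on $d$ assets, let $\Theta=[-1,1]^d$ be the permitted positions, and let $\ell(x,\theta)=\theta^\top x$. An empirical minimizer is minus the coordinatewise sign of the sample mean. Take $\theta_0=\hat\theta_k$, and let $n\to\infty$ and $k/n\to\infty$ with $d$ fixed. The central limit theorem and its bootstrap version give, jointly,
$$\sqrt nf_n(\hat\theta_k)\xrightarrow{d}-\sum_{j=1}^dZ_j\,\mathrm{sign}(Z_j^0),\qquad \sqrt nf_n(\tilde\theta_n^{(b)})\xrightarrow{d}-\sum_{j=1}^dZ_j\,\mathrm{sign}(Z_j+Z_j^b),$$
where $Z,Z^0,\dots,Z^B$ are independent standard normal vectors.

The first limit has mean $0$, the others have mean $-d/\sqrt\pi$, and all have variance at most $d$. Apply Chebyshev's inequality to each at the point $-d/(2\sqrt\pi)$. For every $\beta$, this gives
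$$\liminf\mathbb P(\Delta_n>\tau_n)\ge1-\frac{4\pi(B+1)}d .$$
For large $d$, BAWS thus rejects almost always, although nothing has changed.

On the other hand, $\ell_c(x)=(c-\theta_0)^\top x$. By the law of large numbers, (3) holds with $\varsigma=\|c-\theta_0\|/2$, with probability tending to one for each fixed $u$. Hence $\limsup\mathbb P(\Delta_n>\tau_n^+)\le(2r+1)/(B+1)$ for every $d$.

## 4 Window selection for VaR and ES forecasts

Let the $X_l$ be real-valued losses and $\alpha\in(0,1)$. VaR at level $\alpha$ is elicited on $\Theta=\mathbb R$ by the check function $\ell(x,v)=(\mathbf 1\{x<v\}-\alpha)(v-x)$. For this score, (L) is automatic.

**Corollary 1.** *Suppose that $u_n=4/\{\alpha(1-\alpha)\sqrt n\}<1$. If the losses are independent with a common $\alpha$-quantile $\theta_0$, then Theorem 1 holds with $u=u_n$. If they are i.i.d., $\theta_0=\hat\theta_k$ and $n/k\le\min(\alpha,1-\alpha)/2$, it holds with $u=\max(u_n,n/k)$. Likewise, the Lindeberg condition in Theorem 3 holds with $u=u_{n_0}$.*

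For the pair (VaR, ES), we use the score of Fissler and Ziegel (2016) in the form adopted by Li, Lyu and Wang (2026). Let $G_2(e)=-1/(1+\exp(e))$, $\mathcal G_2'=G_2$ and $A(e)=1-G_2(e)/(1-\alpha)>1$. The score can be written as
$$\ell(x,v,e)=(1-\alpha)(v-x)+A(e)(x-v)_++G_2(e)(e-v)-\mathcal G_2(e).\tag{8}$$

**Corollary 2.** *Let $\Theta$ be a compact rectangle, and let the losses be i.i.d., square integrable and unbounded above. Let $\theta_0$ be any fixed population minimizer, or let $\theta_0=\hat\theta_k$ with $k/n\to\infty$. Then*
$$\limsup_{n\to\infty}\mathbb P(\Delta_n>\tau_n^+)\le\frac{2r+1}{B+1}.$$

Neither corollary requires a density or a unique interior minimizer. Both scores also satisfy the convexity condition at the end of Theorem 2. In the regular case, any sequence $\lambda_n\to0$ therefore recovers the behavior of BAWS.

## 5 Conclusion

An out-of-bag correction extends the bootstrap calibration of window comparisons from regular models to general M-estimation problems. The regular limit law is preserved, and it turns out to be the least favorable case. The same argument controls the full selection procedure.

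Two questions remain open. First, the remainder $\varepsilon(u)$ decays only logarithmically. Outside the symmetric case, Theorem 1 is thus a uniform asymptotic guarantee and gives no useful numerical bound at practical window sizes. Second, we do not know whether (5) is sharp for $r\ge1$.

## References

Andrews, D. W. K. (2000). Inconsistency of the bootstrap when a parameter is on the boundary of the parameter space. *Econometrica* 68, 399–405.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1115–1122.

Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Ann. Statist.* 49, 486–507.

Fava, B. (2026). Cross-fitting under nonregularity: Normality and inference via locality. arXiv:2610.02944.

Fissler, T. and Ziegel, J. F. (2016). Higher order elicitability and Osband's principle. *Ann. Statist.* 44, 1680–1707.

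Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* 6, 135–170.

Guo, F. R. and Shah, R. D. (2025). Rank-transformed subsampling: Inference for multiple data splitting and exchangeable p-values. *J. R. Stat. Soc. B* 87, 256–286.

Hartigan, J. A. (1969). Using subsample values as typical values. *J. Amer. Statist. Assoc.* 64, 1303–1317.

Höglund, T. (1978). Sampling from a finite population. A remainder term estimate. *Scand. J. Statist.* 5, 69–71.

Huang, C. and Wang, K. (2025). A stability principle for learning under non-stationarity. arXiv:2310.18304.

Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. *Bernoulli* 30, 683–711.

Landau, H. G. (1953). On dominance relations and the structure of animal societies: III. *Bull. Math. Biophys.* 15, 143–148.

Li, Y., Lyu, C. and Wang, R. (2026). Adaptive window selection for financial risk forecasting. arXiv:2603.01157.

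Meng, X.-L. (1994). Posterior predictive p-values. *Ann. Statist.* 22, 1142–1160.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: Invariance and optimality. *Ann. of Math.* 171, 295–341.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Spokoiny, V. (2009). Multiscale local change point detection with applications to value-at-risk. *Ann. Statist.* 37, 1405–1436.

Spokoiny, V. and Zhilova, M. (2015). Bootstrap confidence sets under model misspecification. *Ann. Statist.* 43, 2653–2675.

Takatsu, K. and Kuchibhotla, A. K. (2025). Honest inference for stochastic optimization. arXiv:2501.07772.

Wang, R. (2024). Testing with p\*-values: Between p-values, mid p-values, and e-values. *Bernoulli* 30, 1313–1346.

Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. *Proc. Natl. Acad. Sci.* 117, 16880–16890.

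Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22, 94–116.

# Supplementary Material

## A Additional results and proofs

### A.1 A reflection inequality on finite product spaces

In Sections A.1 and A.2, $C$ denotes universal constants. We may assume that $u$ is below a universal constant, since otherwise (4) is trivial after enlarging $C$. Put
$$s=\{\log(1/u)\}^{-1/5},\qquad\eta=s^4,\qquad m=\lceil1/\eta\rceil .$$
Then $u=\exp(-s^{-5})$ decays faster than any power of $s$.

Fix a smooth function $\phi_0:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-1]$ and satisfies $\phi_0(x)+\phi_0(-x)=1$. Let $\phi(x)=\phi_0(x/s)$, so that $|\phi^{(j)}|\le Cs^{-j}$ for $j\le3$.

**Lemma S.1.** *Let $U$ be uniform on $[m]^n$, and let $S$ be an independent uniform subset of $[n]$. For $l\notin S$, let $\xi_l$ be a function of $(S,U_S,U_l)$ that has mean zero over $U_l$ and satisfies $|\xi_l|\le4u$. Put $W=\sum_{l\notin S}\xi_l$ and $v^2=\mathbb E\sum_{l\notin S}\xi_l^2$. Then, for every $a:[m]^n\to[0,1]$,*
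$$\mathbb E[a(U)\phi(W)]\ge\tfrac12(\mathbb Ea)^2-Cs(1+v^2).$$

*Proof.* Let $\mathsf E_l$ average over the $l$-th coordinate, and let $\mathsf D_l=\mathrm{Id}-\mathsf E_l$. Every function $h$ on $[m]^n$ has the orthogonal decomposition $h=\sum_{I\subseteq[n]}h_I$, where $h_I=\prod_{l\in I}\mathsf D_l\prod_{l\notin I}\mathsf E_l\,h$. Define the commuting operators
$$\mathsf T=\prod_l(\mathsf E_l+e^{-\eta}\mathsf D_l),\qquad\mathsf R_l=\mathsf E_l-\mathsf D_l .$$
The operator $\mathsf T$ is Markov, so $\tilde a=\mathsf T^2a$ takes values in $[0,1]$. The operator $\mathsf R_l$ is an $L^2$ isometry, and it replaces the involution of Proposition 1. It does not preserve positivity, and Step 2 controls this defect.

The general hypercontractivity theorem (O'Donnell, 2014, Chapter 10) states that $\|\mathsf Th\|_q\le\|h\|_2$ whenever $q>2$ and $e^{-\eta}\le(q-1)^{-1/2}m^{1/q-1/2}$. Take
$$\gamma=\eta/(1+\log m),\qquad q=2+\gamma\le3 .$$
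The requirement holds because $\frac12\log(1+\gamma)+\frac\gamma{2q}\log m\le\eta$.

Let $\mathrm{Inf}_l=\|\mathsf D_l\mathsf Ta\|_2^2$. Then
$$\sum_l\mathrm{Inf}_l=\sum_I|I|e^{-2\eta|I|}\|a_I\|_2^2\le1/\eta .$$
The set $J=\{l:\mathrm{Inf}_l>\sqrt u\}$ therefore has at most $1/(\eta\sqrt u)$ elements, and it does not depend on $S$. Write $v_S^2=\sum_{l\notin S}\|\xi_l\|_2^2$ for fixed $S$, so that $\mathbb Ev_S^2=v^2$.

*Step 1: smoothing.* Fix $S$ and put $\Phi=\phi(W)$. For $l\notin S$, the coordinate $U_l$ enters $W$ only through $\xi_l$, so $\|\mathsf D_l\Phi\|_2\le Cs^{-1}\|\xi_l\|_2$. Hence
$$\sum_I(1+|I\setminus S|)\|\Phi_I\|_2^2=\|\Phi\|_2^2+\sum_{l\notin S}\|\mathsf D_l\Phi\|_2^2\le1+Cs^{-2}v_S^2 .$$
Since $|I\setminus S|\sim\mathrm{Bin}(|I|,1/2)$, we have $\mathbb E(1+|I\setminus S|)^{-1}\le2/(1+|I|)$. Also $(1-e^{-2\eta|I|})^2\le2\eta|I|$. Thus
$$\mathbb E\sum_I\frac{\|(a-\tilde a)_I\|_2^2}{1+|I\setminus S|}\le4\eta .$$
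The Cauchy–Schwarz inequality now gives
$$\big|\mathbb E[(a-\tilde a)\phi(W)]\big|\le2\sqrt\eta\,(1+Cs^{-2}v^2)^{1/2}\le Cs(1+v^2).\tag{S.1}$$

*Step 2: the reflected function nearly takes values in $[0,1]$.* In Steps 2 and 3, $S$ is fixed and expectations are over $U$. Put $H=[n]\setminus(S\cup J)$, $\mathsf R=\prod_{l\in H}\mathsf R_l$ and $a'=\mathsf R\tilde a$.

Apply the factors of $\mathsf R$ to the pair $(\tilde a,W)$ one at a time, and let $\mathsf R_{<l}$ be the product of those preceding $\mathsf R_l$. The step at $l\in H$ is
$$(y_l+z_l,\ x_l+\xi_l)\longmapsto(y_l-z_l,\ x_l-\xi_l),$$
where $y_l=\mathsf E_l\mathsf R_{<l}\tilde a$, $z_l=\mathsf D_l\mathsf R_{<l}\tilde a$ and $x_l=\mathsf E_l\mathsf R_{<l}W$. The pair $(y_l,x_l)$ does not depend on $U_l$, while $(z_l,\xi_l)$ has mean zero over $U_l$. Since $z_l=\mathsf T(\mathsf R_{<l}\mathsf D_l\mathsf Ta)$, hypercontractivity gives
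$$\|z_l\|_2\le\|z_l\|_q\le\mathrm{Inf}_l^{1/2}.$$

Let $\omega(y)=\mathrm{dist}(y,[0,1])^q$. Then $|\omega''(y)-\omega''(y')|\le6|y-y'|^\gamma$, and Taylor's formula yields
$$|\omega(y+z)-\omega(y-z)-2\omega'(y)z|\le6|z|^q .$$
At each step the linear term has mean zero. Since $\omega(\tilde a)=0$, summing over the steps gives
$$\mathbb E\,\omega(a')\le6\sum_{l\in H}\mathrm{Inf}_l^{1+\gamma/2}\le\frac{6u^{\gamma/4}}\eta=6s^{-4}\exp\Big\{-\frac1{4s(1+\log m)}\Big\}\le s^3$$
for small $s$. By Jensen's inequality and $q\le3$,
$$\mathbb E\,\mathrm{dist}(a',[0,1])\le s.\tag{S.2}$$

*Step 3: reflection reverses $W$.* Taylor's formula also gives
$$\big|(y+z)\phi(x+\xi)-(y-z)\phi(x-\xi)-2y\phi'(x)\xi-2z\phi(x)\big|\le Cs^{-3}|y||\xi|^3+Cs^{-2}|z|\xi^2 .$$
Again the linear terms have mean zero at each step.

The operators defining $y_l$ from $\tilde a$ act only on coordinates outside $S$, so $\mathbb E[y_l^2\mid U_S]\le1$. Moreover, $y_l$ and $\xi_l$ are independent given $U_S$. Therefore
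$$\sum_{l\in H}\mathbb E|y_l||\xi_l|^3\le4uv_S^2,\qquad\sum_{l\in H}\mathbb E|z_l|\xi_l^2\le4u\sum_{l\in H}\|z_l\|_2\|\xi_l\|_2\le4u\eta^{-1/2}v_S .$$
Next, $\mathsf RW=-W+2\sum_{l\in J\setminus S}\xi_l$, so
$$|\phi(\mathsf RW)-\phi(-W)|\le Cu|J|/s\le C\sqrt u\,s^{-5}.$$
Combining these bounds with $\|a'\|_2\le1$, we obtain
$$\big|\mathbb E[\tilde a\,\phi(W)]-\mathbb E[a'\phi(-W)]\big|\le Cs(1+v_S^2).\tag{S.3}$$

*Step 4: averaging over the split.* For $y\in[0,1]$ and real $y'$, we have $\min(y,y')\ge yy'-\mathrm{dist}(y',[0,1])$. Since $\phi(W)+\phi(-W)=1$,
$$\tilde a\,\phi(W)+a'\phi(-W)\ge\min(\tilde a,a')\ge\tilde aa'-\mathrm{dist}(a',[0,1]).$$
Take expectations over both $U$ and $S$. By (S.2) and (S.3),
$$2\,\mathbb E[\tilde a\,\phi(W)]\ge\mathbb E[\tilde aa']-Cs(1+v^2).$$
Each index outside $J$ belongs to $H$ independently with probability $1/2$. Hence
$$\mathbb E[\tilde aa']=\sum_I\mathbb E\big[(-1)^{|I\cap H|}\big]\|\tilde a_I\|_2^2=\sum_{I\subseteq J}\|\tilde a_I\|_2^2\ge(\mathbb Ea)^2 .$$
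Together with (S.1), this proves the lemma. ∎

### A.2 Proof of Theorem 1

Write $V=\sum_{l\in O}\ell_c(X_l)$, so that $p_n=\mathbb P^*(V\ge0)$. Under (H1), we allow the general choices of $c$ and $O$ in the last assertion of the theorem. Steps 1–3 show that every $[0,1]$-valued measurable function $a$ of $(X_1,\dots,X_n,\theta_0)$ satisfies
$$\mathbb E[ap_n]\ge\tfrac12(\mathbb Ea)^2-Cs.\tag{S.4}$$

*Step 1: a representation of the data.* Under (H1), take independent variables $X_{l,j}\sim\mathbb P_l$ for $l\in[n]$ and $j\in[m]$.

Under (H2), generate the long window by drawing a population of $k$ i.i.d. observations and listing it in uniformly random order. Then $\theta_0$ is a function of the population, and $X_1,\dots,X_n$ is a sample from it without replacement. Fill the array $(X_{l,j})$ with $nm$ draws without replacement. This is possible because $m\le1/u\le k/n$. Members with equal values are distinguished by their labels.

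In both cases, set $X_l=X_{l,U_l}$, where $U$ is uniform on $[m]^n$ and independent of everything else. This gives the correct law. Let $\mathcal F$ be generated by $S$, the in-bag observations and, under (H2), the population. Then $c$, $O$, $\sigma$ and the $\mathbb Q_l$ are $\mathcal F$-measurable.

Given $\mathcal F$, the entries in a row $l\notin S$ have law $\mathbb Q_l$. Under (H1), the entries of these rows are independent. Under (H2), they form a sample without replacement from the $k-|S|$ remaining members, so the values of a common function at two entries have nonpositive covariance. The same statements hold for $(X_l)_{l\notin S}$. Consequently, each sum below has conditional variance at most the sum of the variances of its terms.

We also have $\mathbb Q_l[\ell_c]\ge0$. Under (H1) this is the optimality of $\theta_0$. Under (H2),
$$(k-|S|)\,\mathbb Q_l[\ell_c]=k\{f_k(c)-f_k(\hat\theta_k)\}-\sum_{j\in S}\ell_c(X_j)\ge0,$$
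because the challenger of Section 2.2 never has a larger in-bag loss than the incumbent.

*Step 2: truncation.* Let $\mathcal E\in\mathcal F$ be the event that $0<\sigma<\infty$ and the inequality in (L) holds. On $\mathcal E$, put $Y=\ell_c/\sigma$ and, for $l\in O$,
$$\xi_l^0=Y\mathbf 1\{|Y|\le u\}-\mathbb Q_l[Y\mathbf 1\{|Y|\le u\}].$$
Set $\xi_l^0=0$ in all other cases, and let $W^0=\sum_{l\notin S}\xi_l^0(X_l)$. Then $|\xi_l^0|\le2u$ and $v_0^2:=\sum_{l\notin S}\mathbb Q_l[(\xi_l^0)^2]\le1$. On $\mathcal E$,
$$V/\sigma=\mu+W^0+\zeta,\qquad\mu=\sum_{l\in O}\mathbb Q_l[Y]\ge0,\qquad\mathbb E[\zeta^2\mid\mathcal F]\le u .$$

If $V<0$ and $W^0>-s$, then either $|\zeta|>s$ or $-s<W^0<s-\mu$. The first event has conditional probability at most $u/s^2$. The second is empty unless $\mu<2s$. In that case, since the terms of $\mu$ are nonnegative,
$$v_0^2\ge1-u-2\sum_{l\in O}(\mathbb Q_l[Y])^2-2u\ge1-3u-8s^2\ge\tfrac12 .$$

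We now use a normal approximation. Under (H1), the Berry–Esseen theorem places the conditional law of $W^0$ within Kolmogorov distance $Cu/v_0$ of $N(0,v_0^2)$.

Under (H2), we use the theorem of Höglund (1978). Consider $j$ draws without replacement from a centered population of size $M$, with variance $m_2$ and third absolute moment $m_3$. Their sum is within Kolmogorov distance $Cm_3m_2^{-3/2}\{j(1-j/M)\}^{-1/2}$ of $N(0,j(1-j/M)m_2)$. Here $jm_2=v_0^2$, $m_3\le2um_2$ and $j/M\le n/(k-n)\le1/2$. The distance is thus at most $Cu/v_0$, and the normal variance is at least $1/4$.

In both cases, $\mathbb P(|W^0|<s\mid\mathcal F)\le C(s+u)$ on $\mathcal E\cap\{\mu<2s\}$. Outside $\mathcal E$, either the event in (L) fails, or $\sigma=0$ and $V=0$ almost surely. Therefore $\mathbb P(V<0,\,W^0>-s)\le Cs$. As $\phi$ vanishes on $(-\infty,-s]$,
$$\mathbb E[ap_n]=\mathbb E[a\mathbf 1\{V\ge0\}]\ge\mathbb E[a\phi(W^0)]-Cs.\tag{S.5}$$

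*Step 3: reduction to a finite space.* For $l\notin S$, put
$$\xi_l=\xi_l^0(X_l)-\frac1m\sum_{j=1}^m\xi_l^0(X_{l,j}),\qquad W=\sum_{l\notin S}\xi_l .$$
By Step 1, $\mathbb E(W-W^0)^2\le1/m\le s^4$. Hence $\mathbb E|\phi(W)-\phi(W^0)|\le Cs$.

Let $\mathcal A$ be generated by the array and, under (H2), the population. Given $\mathcal A$, the variable $a$ is a function of $U$. Each $\xi_l$ is a function of $(S,U_S,U_l)$, has mean zero over $U_l$, and is bounded by $4u$. Lemma S.1 gives
$$\mathbb E[a\phi(W)\mid\mathcal A]\ge\tfrac12\big(\mathbb E[a\mid\mathcal A]\big)^2-Cs\Big(1+\mathbb E\Big[\sum_{l\notin S}\xi_l^2\ \Big|\ \mathcal A\Big]\Big).$$
Subtracting a conditional mean does not increase a second moment, so $\mathbb E\sum_{l\notin S}\xi_l^2\le\mathbb Ev_0^2\le1$. Take expectations and use Jensen's inequality and (S.5). This proves (S.4).

With $a=\mathbf 1\{p_n<x\}$, inequality (S.4) yields
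$$\mathbb E(x-p_n)_+\le x\,\mathbb Ea-\tfrac12(\mathbb Ea)^2+Cs\le x^2/2+Cs,$$
which is (4).

*Step 4: finitely many splits.* Let $j=2r+1$. We may assume that $j\le B$, since (5) is otherwise trivial. The function $h(p)=\mathbb E(j-\mathrm{Bin}(B,p))_+$ is the Bernstein polynomial of a convex nonincreasing sequence. It is therefore convex and nonincreasing, with $h(1)=0$ and $h'(0)=-B$. Thus
$$h(p)=-h'(1)(1-p)+\int_0^1(x-p)_+\,h''(x)\,dx$$
is a mixture of the functions $(x-p)_+$ with total weight $B$.

If $p$ is uniform on $[0,1]$, the mixed binomial law is uniform on $\{0,\dots,B\}$. Hence (4) implies
$$\mathbb E(j-N)_+=\mathbb Eh(p_n)\le\int_0^1h(p)\,dp+B\varepsilon(u)=\frac{j(j+1)}{2(B+1)}+B\varepsilon(u).$$
Finally,
$$\mathbf 1\{N\le r\}\le\frac{(j-N)_+}{r+1},\qquad\mathbb P(N\le r'\mid N)=\frac{(j-N)_+}{j},\qquad\frac B{r+1}\le\frac1{1-\beta}.$$
In view of (2), these give (5) and (6). ∎

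### A.3 Proof of Theorem 2

Stochastic orders refer to the joint law of the data and the split. By Markov's inequality, an $o_p(1)$ term is also negligible conditionally, in probability. Write $|z|_*^2=z^\top\Sigma^{-1}z$, and put
$$Z_n^{(b)}=n^{-1/2}\sum_{l\le n}(2\,\mathbf 1\{l\in S_b\}-1)\psi(X_l).$$
We have $n^{-1}\sum_l\psi(X_l)\psi(X_l)^\top\xrightarrow{p}\Omega$ and $\max_l\|\psi(X_l)\|=o_p(\sqrt n)$. By the Lindeberg–Feller theorem,
$$\mathcal L^*(Z_n^{(b)})\to N(0,\Omega)\quad\text{weakly in probability.}\tag{S.6}$$

Given $S_b$, each half is an i.i.d. sample, and $|S_b|/n\xrightarrow{p}1/2$. Conditions (R2) and (R3) thus apply to each half. They give $\sqrt n(\hat\theta_n^{(b)}-\theta^*)=O_p(1)$ and, uniformly over bounded $h$,
$$\begin{aligned}n\{f_n^{(b)}(\theta^*+h/\sqrt n)-f_n^{(b)}(\theta^*)\}&=h^\top(Z_n+Z_n^{(b)})+\tfrac12h^\top\Sigma h+o_p(1),\\ n\{g_n^{(b)}(\theta^*+h/\sqrt n)-g_n^{(b)}(\theta^*)\}&=h^\top(Z_n-Z_n^{(b)})+\tfrac12h^\top\Sigma h+o_p(1).\end{aligned}\tag{S.7}$$
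Compare each empirical minimizer with the minimizer of its quadratic approximation. Since $\Sigma$ is positive definite,
$$\sqrt n(\hat\theta_n-\theta^*)=-\Sigma^{-1}Z_n+o_p(1),\qquad\sqrt n(\hat\theta_n^{(b)}-\theta^*)=-\Sigma^{-1}(Z_n+Z_n^{(b)})+o_p(1).$$
The first relation and (R1) give $n\{F(\hat\theta_n)-F(\theta^*)\}\xrightarrow{d}R$. With $A_n=Z_n+\Sigma h_0$, Condition (R3) also gives
$$n\Delta_n=\tfrac12|A_n|_*^2+o_p(1),\qquad n\{f_n(\hat\theta_n^{(b)})-f_n(\hat\theta_n)\}=\tfrac12|Z_n^{(b)}|_*^2+o_p(1).\tag{S.8}$$

Let $\rho_n(j)$ be the supremum of the absolute remainders in (S.7) over $\|h\|\le j$. Choose $n_1<n_2<\cdots$ such that $\mathbb P(\rho_n(j)>j^{-2})\le1/j$ for $n\ge n_j$, and put $\delta_n=1/j$ for $n_j\le n<n_{j+1}$. Then $\rho_n(j)=o_p(\delta_n)$ for each fixed $j$.

Define
$$\chi_g(y)=n\big\{g_n^{(b)}(\theta_0+y(\hat\theta_n^{(b)}-\theta_0))-g_n^{(b)}(\theta_0)\big\},$$
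and define $\chi_f$ from $f_n^{(b)}$ in the same way. We have $\sqrt n(\hat\theta_n^{(b)}-\theta_0)=-\Sigma^{-1}(A_n+Z_n^{(b)})+o_p(1)$. For any sequence $y_n\to0$ with $|y_n|\ge\delta_n$, (S.7) therefore implies
$$\frac{\chi_f(y_n)}{y_n}=-|A_n+Z_n^{(b)}|_*^2+o_p(1),\qquad\frac{\chi_g(y_n)}{y_n}=|Z_n^{(b)}|_*^2-|A_n|_*^2+o_p(1).\tag{S.9}$$

Under the convexity condition, there is $M_n=O_p(1)$ such that $\chi_f(y)+M_ny^2$ and $\chi_g(y)+M_ny^2$ are convex on $[-1,1]$ with probability tending to one. For $0<y_n<\delta_n$, their difference quotients at zero lie between those for $-\delta_n$ and $\delta_n$. So (S.9) then holds for every positive sequence $y_n\to0$. In either case we may take $y_n=\lambda_n$.

We next check that the contracted challenger is used with probability tending to one. The point $\theta_\lambda$ converges in probability to the interior point $\theta^*$. The second inequality in (1) holds because the in-bag excess loss of $\theta_0$ is $O_p(1/n)$. For the first inequality, note that $A_n$ is a function of the data and $\Omega\ne0$. By (S.6), $|A_n+Z_n^{(b)}|_*$ is bounded away from zero in probability, so (S.9) gives $\mathbb P(\chi_f(\lambda_n)<0)\to1$.

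Combining (S.8) and (S.9), we obtain
$$nD_n^{(b)}=n\Delta_n+\frac{\chi_g(\lambda_n)}{2\lambda_n}+o_p(1)=\tfrac12|Z_n^{(b)}|_*^2+o_p(1).$$
With (S.6) and (S.8), this proves (i).

The distribution function $G$ of $R$ is continuous, so the conditional distribution functions in (i) converge uniformly, in probability. Hence $p_n=1-G(n\Delta_n)+o_p(1)$. If $h_0\xrightarrow{p}0$, then $n\Delta_n\xrightarrow{d}R$ by (S.8). It follows that $p_n$ is asymptotically uniform on $[0,1]$, and $N$ is asymptotically uniform on $\{0,\dots,B\}$. This proves (ii).

Under (C1)–(C5), Theorem 1 of Li, Lyu and Wang (2026) states that the conditional law of $n\{f_n(\tilde\theta_n^{(b)})-f_n(\hat\theta_n)\}$ converges weakly in probability to $\mathcal L(R)$. The bootstrap p-value of BAWS is therefore also $1-G(n\Delta_n)+o_p(1)$. Each conditional rejection probability is the polynomial $p\mapsto\mathbb P(\mathrm{Bin}(B,p)\le r)$ evaluated at the corresponding p-value. This proves (iii). ∎

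### A.4 Proof of Theorem 3

For $k=k^*$ and $\theta=\theta^*$, the window $i_b$ and its challenger depend only on $S_b\cap[k^*]$ and the observations indexed by this set. The last assertion of Theorem 1, with $n=k^*$, shows that $\theta^*\in\mathcal C_{k^*}$ with the stated probability. On that event, $\hat k\ge k^*$.

Since $\hat\theta\in\mathcal C_{\hat k}$, there is a split $b$ on which $\hat\theta$ is not beaten. Let $j=i_b$ be the corresponding window, and put $\delta=\Psi/w_j$. If the challenger was contracted, then (1) and $w_j\le j$ give $w_j(f_j^{(b)})^\circ(\hat\theta)\le1/\lambda$.

Otherwise the challenger is $\hat\theta_j^{(b)}$, and closeness gives successively
$$\bar F_j^\circ(\hat\theta_j^{(b)})\le K\delta,\qquad(g_j^{(b)})^\circ(\hat\theta)\le(g_j^{(b)})^\circ(\hat\theta_j^{(b)})\le2K^2\delta,$$
$$\bar F_j^\circ(\hat\theta)\le3K^3\delta,\qquad(f_j^{(b)})^\circ(\hat\theta)\le4K^4\delta .$$
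In both cases, $w_j(f_j^{(b)})^\circ(\hat\theta)\le4K^4\Psi+1/\lambda$. The window $j$ maximizes this quantity over all windows up to $\hat k$, so the same bound holds for $k^*$. Closeness of $f_{k^*}^{(b)}$ and $\bar F_{k^*}$ now yields (7). ∎

### A.5 Proofs of Corollaries 1 and 2

*The check function.* We have $|\ell_c|\le|c-\theta_0|$. If $c>\theta_0$, then $\ell_c(x)=(1-\alpha)(c-\theta_0)$ for $x\le\theta_0$. If $c<\theta_0$, then $\ell_c(x)=\alpha(\theta_0-c)$ for $x\ge\theta_0$. Furthermore,
$$\mathbb Q_l(x\le\theta_0)\ge\alpha/2,\qquad\mathbb Q_l(x\ge\theta_0)\ge(1-\alpha)/2 .$$
Under (H1), this holds because $\theta_0$ is an $\alpha$-quantile. Under (H2), $\theta_0$ is an empirical $\alpha$-quantile of $k$ points, of which at most $k\min(\alpha,1-\alpha)/2$ are removed.

Thus $\mathbb Q_l[\ell_c^2]\ge\varsigma^2$ with $\varsigma=\alpha(1-\alpha)|c-\theta_0|/2$. For $u\ge u_n$, we have $u\varsigma\sqrt n/2\ge|c-\theta_0|$, so the truncated moment in (3) vanishes. Also $e^{-n/8}\le8/\sqrt n\le u/2$. Remark 1 gives (L), and the same argument applies with $n_0$ in Theorem 3. This proves Corollary 1. ∎

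*The joint score.* Let $\bar v$ be the largest value of $v$ in $\Theta$. For $x>\bar v$, the score (8) is affine in $x$, with slope $A(e)-1+\alpha$ and intercept $-\alpha A(e)v+eG_2(e)-\mathcal G_2(e)$. On $\Theta$, $|A'|$ is bounded away from zero and $A>1$. The map from $(v,e)$ to these two coefficients therefore has a Lipschitz inverse.

Since the losses are unbounded above, the matrix
$$\mathbb E\big[(1,X)^\top(1,X)\,\mathbf 1\{X>\bar v\}\big]$$
is positive definite. Under (H2), its version under $\mathbb Q_l$ converges to it in probability, because $\mathbb Q_l$ is the empirical law of at least $k-n$ i.i.d. observations. Hence there are constants $c_1,c_2>0$ such that, with probability tending to one,
$$\mathbb Q_l[\ell_c^2]\ge c_1^2\|c-\theta_0\|^2,\qquad|\ell_c(x)|\le c_2(1+|x|)\|c-\theta_0\|$$
for all $c,\theta_0\in\Theta$.

Take $\varsigma=c_1\|c-\theta_0\|$ and fix $u$. The truncated moment in (3) is at most
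$$\varsigma^2(c_2/c_1)^2\,\mathbb Q_l\big[(1+|x|)^2\,\mathbf 1\{1+|x|>c_1u\sqrt n/(2c_2)\}\big].$$
The last integral has expectation tending to zero, by square integrability. So (L) holds for all large $n$. Apply (5), let $n\to\infty$, and then let $u\downarrow0$. This proves Corollary 2. ∎

Finally, we verify the convexity condition in Theorem 2. The check function is convex. Since $A>0$, the score (8) is the maximum of two smooth functions of $(v,e)$, whose Hessians are bounded on $\Theta$ by a constant multiple of $1+|x|$. Adding a sufficiently large multiple of $(1+|x|)(v^2+e^2)$ makes both functions convex, and hence also their maximum.
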